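# SEP: Secant Elimination Pricing for Optimal Blind Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind network revenue management is the problem of pricing $N$ products that share $M$ finite resources over $T$ periods, when the demand curve is unknown and nonparametric. The best regret bound known to us is $\widetilde O(N^{3.25}\sqrt T)$, and its analysis needs linearly independent resource constraints. This paper shows that, under the usual smoothness and concavity conditions, the minimax regret is $\widetilde\Theta(\min\{T,N\sqrt T\})$. The upper bound is attained by Secant Elimination Pricing (SEP), which adapts the finite-difference response estimator of performative learning. It holds for every consumption matrix, depends on $M$ only logarithmically, and allows optimal prices on the boundary of the admissible set. The lower bound holds for linear demand, even though the seller observes the sales of every product.

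## 1 Introduction

Network revenue management (NRM) describes a seller whose products consume shared stock that cannot be replenished, such as seats on flight legs or nights in a hotel. With a known demand curve, a concave program in the demand rates gives nearly optimal prices (Gallego and van Ryzin, 1997).

In *blind* NRM the curve must be learned while selling (Besbes and Zeevi, 2012). Revenue is concave and resource use is linear as functions of demand, but the seller controls only prices. As a problem in prices, both the objective and the feasible region are unknown and non-convex. Regret of order $\sqrt T$ is achievable, but to our knowledge the correct dependence on the number of products has remained open.

We settle it with an idea from performative learning. The ProFL algorithm of Zheng, Tan, Xie and coauthors (Zheng et al., 2024), building on Izzo et al. (2021), summarizes the reaction to a deployed model $\theta$ by a vector statistic $f(\theta)$. It estimates the Jacobian of $f$ by $\Delta\widehat f\,(\Delta\theta)^\dagger$ over a window of deployments, and matches the sample size to an error tolerance. Its analysis replaces convexity by the Polyak–Łojasiewicz (PL) condition. That paper considers neither inventory nor regret. We take the statistic to be the vector of revenue and resource use, so that a single estimated Jacobian linearizes the objective and all the constraints.

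### 1.1 Related Work

Besbes and Zeevi (2012) obtained regret $\widetilde O(T^{(N+2)/(N+3)})$. Wang, Deng and Ye (2014) reached $\widetilde O(\sqrt T)$ for one product. Miao and Wang (2021) gave the first $\sqrt T$ bound polynomial in $N$, namely $\widetilde O(N^{3.5}\sqrt T)$ plus terms of lower order in $T$.

The closest work is Miao and Wang (2024), who obtain $\widetilde O(N^{3.25}\sqrt T)$ by a primal-dual method. They require the consumption matrix to have full row rank, and leave the case $M>N$ of their analysis as an open question.

Without inventory and with a strongly convex smooth loss, Shamir (2013) proved a lower bound of order $N\sqrt T$ for scalar feedback. Our lower bound adapts his argument to vector feedback. On general convex domains, Hazan and Levy (2014) obtain $\widetilde O(N^{3/2}\sqrt T)$, and Ito (2020) obtains $\widetilde O(N\sqrt T)$ when the optimum is interior. Both allow adversarial losses.

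We also use several known techniques:

- Random sign perturbations are due to Spall (1992).
- Barriers were used to shape exploration by Abernethy, Hazan and Rakhlin (2008).
- Linearizing inside a nonsmooth function is the prox-linear method (see Drusvyatskiy and Lewis, 2018).
- Comparison with a segment in transformed coordinates is standard under hidden convexity (Fatkhullin, He and Hu, 2023).

### 1.2 Contributions

- **Optimal regret.** For a box of prices, SEP has regret $O(N\sqrt{T\log(2MNT)})$ (Theorem 1). Every policy has worst-case regret $\Omega(\min\{T,N\sqrt T\})$ (Theorem 3).
- **Arbitrary networks.** We need no rank condition, no bound on dual variables, no strictly feasible price and no interior optimum. In particular, $M>N$ is allowed.
- **Arbitrary convex price sets.** The same rate holds up to logarithmic factors on any convex body of prices (Theorem 2).

The constants depend on one condition number. Section 5 shows that it stays bounded as $N$ grows for a natural family of multinomial logit models.

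## 2 System Model

### 2.1 Pricing Model

Admissible prices form a convex body $\mathcal P\subset\mathbb R_+^N$, that is, a compact convex set with nonempty interior. Except in Theorem 2, it is a box $\prod_i[\underline p_i,\overline p_i]$.

In period $t$ the seller posts $x_t\in\mathcal P$ and observes an order $y_t\in\mathbb R_+^N$. Given the past, the law of $y_t$ depends only on $x_t$ and has unknown mean $D(x_t)$. The order earns $x_t^\top y_t\in[0,B_r]$ and consumes $Ay_t$, where $A\in\mathbb R_+^{M\times N}$ is known.

Resource $j$ starts with stock $C_j>0$. We use the hard cutoff model of Miao and Wang (2024): selling stops once an order exceeds the remaining stock of some resource. Our bounds hold whether or not that last order is paid.

Define the *outcome vector* $Z_t$ and its mean $F$ by

$$Z_{t,0}=\frac{x_t^\top y_t}{B_r},\qquad Z_{t,j}=\frac{T\,(Ay_t)_j}{C_j}\quad(1\le j\le M),\qquad F(p)=\mathbb E[Z_t\mid x_t=p].$$

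Thus $Z_{t,0}\in[0,1]$. We assume $Z_{t,j}\le B$ for a known $B\ge1$. In these units every resource has stock $T$.

Let $\mathrm{OPT}$ be the best expected revenue of a policy that knows the demand distributions. The *regret* of a policy is $\mathrm{OPT}$ minus its expected revenue, both in units of $B_r$.

### 2.2 Fluid Model

Define

$$u(p)=\max\{1,F_1(p),\dots,F_M(p)\},\qquad \Psi(p)=\frac{F_0(p)}{u(p)}.$$

Without noise, a fixed price $p$ sells for $T/u(p)$ periods and earns $T\Psi(p)$. Let $p^\star$ maximize $\Psi$, and write

$$V=\Psi(p^\star)\in[0,1],\qquad \Gamma(p)=V-\Psi(p).$$

The value $V$ is at least the usual fluid value $\max\{F_0(p):F_j(p)\le1\text{ for all }j\ge1\}$. Our upper bounds hold against $TV$, and hence against that benchmark too.

### 2.3 Research Objectives and Challenges

The goal is to reach gap $\varepsilon$ in $\widetilde O(N^2/\varepsilon^2)$ periods while losing only $O(\varepsilon)$ per period at that accuracy. There are three obstacles.

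1. A price at distance $\sqrt\varepsilon$ from $p^\star$ can overuse a resource by order $\sqrt\varepsilon$.
2. Near the boundary of $\mathcal P$ there is little room to perturb prices.
3. Fitting a linear model in $N$ dimensions can amplify the error caused by curvature.

## 3 Algorithm Design

### 3.1 Motivation: Linearizing the Response

We have $\Psi=\psi\circ F$ for the known function

$$\psi(z)=\frac{\min\{1,\max\{0,z_0\}\}}{\max\{1,z_1,\dots,z_M\}}.$$

It is nondecreasing in $z_0$, nonincreasing in the other coordinates, and $2$-Lipschitz in $\|\cdot\|_\infty$. SEP estimates only the smooth map $F$ and keeps $\psi$ exact. Overuse of a resource is then charged directly in the objective, so no dual variables are needed.

The policy runs in phases. Phase $k$ starts with a price $p_k$ and a convex body $S_k\ni p_k$ of surviving prices. With $L$ and $\kappa$ as in Section 4, set

$$\ell=\log\big(10(M+1)N^2T^2\big),\qquad H=\lceil8N^2\ell\rceil,\qquad\theta=2^{-22}\kappa^{-3},$$

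$$\varepsilon_k=\Big(1-\frac1{64\kappa}\Big)^k,\qquad R_k^2=\frac{288\kappa^2\varepsilon_k}{L},\qquad n_k=\Big\lceil\Big(\frac{2^{11}\kappa B}{\theta\varepsilon_k}\Big)^2\Big\rceil.$$

Here $H$ is the estimation window and $n_k$ is the sample size per posted price. Phase $k$ lasts $T_k=2Hn_k$ periods. Unmarked norms are Euclidean, and $\odot$ is the coordinatewise product.

### 3.2 Secant Estimation of the Response

Let $c$ maximize $\sum_i[\log(p_i-\underline p_i)+\log(\overline p_i-p_i)]$ over $p\in S_k$. Put

$$h_i=\min\{c_i-\underline p_i,\ \overline p_i-c_i,\ R_k/\sqrt N\},\qquad q=(1-\theta)p_k+\theta c.\tag{1}$$

Draw $\xi_1,\dots,\xi_H$ independently and uniformly from $\{\pm1\}^N$. Post each of the *probes* $q\pm\theta h\odot\xi_m$ for $n_k$ periods, and let $\overline Z_m^\pm$ be the average outcomes.

Let $\Delta P$ have columns $2\theta h\odot\xi_m$, and let $\Delta\widehat F$ have columns $\overline Z_m^+-\overline Z_m^-$. With $\overline Z$ the average outcome of the whole phase, define

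$$\widehat J=\Delta\widehat F\,(\Delta P)^\dagger,\qquad \widehat F(p)=\overline Z+\widehat J(p-q).\tag{2}$$

This Jacobian estimator has the same form as ProFL's. ProFL assumes that its window is well conditioned, whereas (1) constructs a window suited to the prices that are still candidates.

### 3.3 Walkthrough

Define an error allowance and a pessimistic value by

$$w_k(p)=L\|p-p_k\|^2+\frac{\varepsilon_k}{256\kappa},\qquad U_k=\psi\big(\widehat F_0-w_k,\ \widehat F_1+w_k,\dots,\widehat F_M+w_k\big).$$

**Algorithm 1 (SEP).** Start with $S_0=\mathcal P$, any $p_0\in\mathcal P$, and $k=0$.

1. If $T_0+\dots+T_k>T/B$, post $p_k$ for the rest of the season.
2. Otherwise, post the probes and compute (2).
3. Choose $p_{k+1}\in\arg\max_{S_k}U_k$.
4. Set $S_{k+1}=\{p\in S_k:U_k(p)\ge U_k(p_{k+1})-34\kappa\varepsilon_k\}$.
5. Increase $k$ by one and return to step 1.

For $a>0$, the condition $U_k\ge a$ says that the concave function $\min\{1,\widehat F_0-w_k\}$ is at least $a$ times a convex function. For $a\le0$ it always holds. So step 3 is a quasiconcave maximization, and $S_{k+1}$ is convex. By continuity, $S_{k+1}$ contains a relative neighborhood of $p_{k+1}$ in $S_k$, so it is again a convex body.

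## 4 Performance Analysis

We make two assumptions. All proofs are in the Appendix.

**Assumption 1 (Smoothness).** Each of $F_0,\dots,F_M$ has an $L$-Lipschitz gradient on $\mathcal P$, where $L>0$.

**Assumption 2 (Concavity in demand).** The set $D(\mathcal P)$ is convex, and $\|D(p)-D(p')\|\ge\sigma_D\|p-p'\|$. The function $\phi=F_0\circ D^{-1}$ is $\sigma_\phi$-strongly concave on $D(\mathcal P)$.

The policy knows $L$ and the condition number

$$\kappa=B^3\max\Big\{1,\frac{L}{\sigma_\phi\sigma_D^2}\Big\}.$$

Below, $C$ denotes an absolute constant that may change from line to line.

### 4.1 Error of the response model

**Lemma 1 (Probe widths).** If $\operatorname{diam}S_k\le R_k$, then all probes lie in $\mathcal P$, $\|h\|\le R_k$, and

$$\sum_i\frac{|p_i-p_i'|}{h_i}\le8N\qquad\text{for all }p,p'\in S_k.$$

Some widths $h_i$ may be tiny, and the corresponding derivatives are then poorly estimated. The lemma shows that the surviving prices vary little in those coordinates.

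**Lemma 2 (Estimation error).** Suppose Assumption 1 holds and $\operatorname{diam}S_k\le R_k$. Given the earlier phases, with probability at least $1-T^{-2}$,

$$\|\widehat F(p)-F(p)\|_\infty\le w_k(p)\qquad\text{for all }p\in S_k.\tag{3}$$

### 4.2 Convergence and regret analysis

The next lemma plays the role of the PL condition for the nonsmooth objective $\Psi$.

**Lemma 3 (Growth and descent).** Under Assumption 2, every $p\in\mathcal P$ satisfies $L\|p-p^\star\|^2\le2\kappa\Gamma(p)$. Moreover, for each $s\in[0,1/B]$ there is $p'\in\mathcal P$ with

$$\Gamma(p')\le(1-s)\Gamma(p),\qquad L\|p'-p\|^2\le2\kappa s^2\Gamma(p).$$

**Lemma 4 (One-phase contraction).** Under Assumption 2, consider the property

$$\Gamma(p_k)\le\varepsilon_k,\qquad\{\Gamma\le\varepsilon_k\}\subseteq S_k\subseteq\{\Gamma\le36\kappa\varepsilon_k\}.\tag{$I_k$}$$

Property $(I_0)$ holds. Property $(I_k)$ implies $\operatorname{diam}S_k\le R_k$, and together with (3) it implies $(I_{k+1})$.

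**Lemma 5 (Benchmark).** Under Assumption 2, $\mathrm{OPT}\le TV+B$.

**Theorem 1 (Regret of SEP).** Let $\mathcal P$ be a box, and let Assumptions 1 and 2 hold. For all $N,M,T$ and every $A$, the regret of SEP is at most

$$C\kappa^7N\sqrt{T\ell}.$$

**Theorem 2 (General price sets).** Let $\mathcal P$ be any convex body, and let Assumptions 1 and 2 hold. With the Gaussian probes of Appendix A.4, the regret of SEP is at most

$$C\kappa^7N\sqrt T\,\ell\log^{a}(2N),$$

where $a$ is an absolute constant.

**Theorem 3 (Lower bound).** For all $N,T$ and every policy, there is an instance on which the regret is at least $\min\{T,N\sqrt T\}/C$. The instance satisfies Assumptions 1 and 2 with $\mathcal P=[1,3]^N$, $M=B=1$ and $\kappa\le2$. It has linear demand and at most one sale per period.

### 4.3 Discussion

**Minimax rate.** Regret never exceeds $T$. So for a fixed bound $\kappa\ge2$ on the condition number, Theorems 1 and 3 determine the minimax regret up to a factor $O(\sqrt\ell)$ at every horizon.

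**Comparison of assumptions.** Miao and Wang (2024) assume a Jacobian of $D$ that is nondegenerate and $L_D$-Lipschitz, a revenue Hessian bounded by $B_f$, and strong concavity in demand. They also assume $\|A\|\le B_A$ and $C_j\ge\gamma_{\min}T$. Convexity of $D(\mathcal P)$ is implicit in their concave fluid program. If prices are at least $\underline p>0$, then $\|y_t\|_1\le B_r/\underline p$, and we may take

$$B=\max\Big\{1,\frac{B_AB_r}{\underline p\,\gamma_{\min}}\Big\},\qquad L=\max\Big\{\frac{B_f}{B_r},\frac{B_AL_D}{\gamma_{\min}}\Big\}.$$

Thus $\kappa$ is bounded in terms of their model constants, and their rank condition is not used.

**Bandit optimization.** The upper bounds never use the formula $Z_{t,0}=x_t^\top y_t/B_r$. Taking $M=0$ and $D$ the identity, Theorem 2 gives regret $\widetilde O(N\sqrt T)$ for bounded stochastic rewards with a smooth, strongly concave mean on any convex body. All queries are feasible, and the optimum may lie on the boundary.

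## 5 Case Study: Multinomial Logit Demand

Let $\mathcal P=[0,1]^N$. One customer arrives per period and buys product $i$ with probability

$$d_i=D_i(p)=\frac{\alpha_ie^{-\beta_ip_i}}{1+\sum_j\alpha_je^{-\beta_jp_j}}.$$

Suppose that $N\alpha_i$ and $\beta_i$ lie between positive constants, the entries of $A$ lie in $[0,1]$, and $C_j/T$ is bounded below. Then $B=O(1)$, $d_i=\Theta(1/N)$, and $d_0=1-\sum_id_i=\Theta(1)$.

**Concavity.** The inverse demand is $p_i=\beta_i^{-1}\log(\alpha_id_0/d_i)$, so $D(\mathcal P)$ is a polytope. The matrix $Q=\operatorname{diag}(1/d_i)+\mathbf 1\mathbf 1^\top/d_0$ has all eigenvalues $\Theta(N)$. The Jacobian of $D^{-1}$ is $-\operatorname{diag}(1/\beta_i)Q$, and

$$-v^\top\nabla^2\phi\,v=\sum_i\frac{d_i}{\beta_i}(Qv)_i^2.$$

Hence we may take $\sigma_D=\Theta(1/N)$ and $\sigma_\phi=\Theta(N)$.

**Smoothness.** Let $I$ be the chosen product, and give every vector the coordinate $0$ at the no-purchase option. Fix a direction $v$ and put $X=\beta_Iv_I$. For $b\in[0,1]^N$, the second derivative of $b^\top D$ along $v$ is

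$$\mathbb E\big[(b_I-\mathbb Eb_I)(X-\mathbb EX)^2\big]=O(\|v\|^2/N).$$

Revenue has one further term, $-2\operatorname{Cov}(v_I,X)$, of the same order. So $L=O(1/N)$.

Therefore $\kappa=O(1)$, and Theorem 1 hides no further power of $N$ in this model.

## 6 Conclusion and Future Work

A secant model of revenue and resource use, combined with elimination, attains the minimax regret of blind NRM up to logarithmic factors on every resource network.

The result concerns rates. The constants are very large, we have run no experiments, and the policy must know $L$, $B$ and $\kappa$. We make no claim about the running time of the policy in Theorem 2. The exact logarithmic factor, the best dependence on $\kappa$, and the rate without strong concavity are not resolved here.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The policy never inspects the stock, so we may run it for all $T$ periods with unlimited stock. Its true revenue is then at least $\sum_{t\le\tau}Z_{t,0}$, where $\tau\le T$ is the largest integer with $\sum_{t\le\tau}Z_{t,j}\le T$ for all $j\ge1$.

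The executed phases are $0,\dots,K-1$ for a deterministic $K\ge0$. They end by period $T/B$, and therefore by period $\tau$.

**Good event.** By Lemmas 2 and 4, properties $(I_0),\dots,(I_K)$ all hold with probability at least $1-1/T$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-1/T$,

$$\max_{t'\le T}\Big\|\sum_{t\le t'}(Z_t-F(x_t))\Big\|_\infty\le B\sqrt{T\ell}.$$

Failure of either event contributes at most $2$ to the regret. Assume that both hold.

**Revenue.** Define $\bar x_t$ to be the center $q$ of the current phase during exploration, and $p_K$ afterwards. Put

$$\mathcal E=\sum_{k<K}T_k\varepsilon_k+T\varepsilon_K,\qquad \mathcal E'=\mathcal E+B\sqrt{T\ell}.$$

Since $q\in S_k$, we have $\sum_t\Gamma(\bar x_t)\le36\kappa\mathcal E$.

The average of $F$ over two opposite probes differs from $F(q)$ by at most $L\theta^2R_k^2/2\le\varepsilon_k$ in each coordinate. All phases are complete by period $\tau$, so

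$$\Big\|\sum_{t\le\tau}(Z_t-F(\bar x_t))\Big\|_\infty\le\mathcal E'.$$

If $\tau=T$, then $\sum_{t\le\tau}u(\bar x_t)\ge T$. Otherwise $\sum_{t\le\tau}Z_{t,j}>T-B$ for some $j\ge1$. In both cases,

$$\sum_{t\le\tau}u(\bar x_t)\ge T-B-\mathcal E'.$$

Now $F_0=u(V-\Gamma)\ge Vu-B\Gamma$ and $V\le1$. Therefore

$$\sum_{t\le\tau}Z_{t,0}\ge TV-B-2\mathcal E'-36\kappa B\mathcal E.\tag{4}$$

**Bounding $\mathcal E$.** Let $\Lambda=4H(2^{11}\kappa B/\theta)^2\le C\kappa^8B^2H$. Then

$$\frac{\Lambda}{2\varepsilon_k^2}\le T_k\le\frac{\Lambda}{\varepsilon_k^2}.$$

The stopping rule gives $T/B<\sum_{k\le K}T_k\le64\kappa\Lambda/\varepsilon_K^2$, so $T\varepsilon_K\le8\sqrt{\kappa B\Lambda T}$. If $K\ge1$, then $T_{K-1}\le T$ gives

$$\sum_{k<K}T_k\varepsilon_k\le\frac{64\kappa\Lambda}{\varepsilon_{K-1}}\le64\kappa\sqrt{2\Lambda T}.$$

Hence $\mathcal E\le C\kappa^5B\sqrt{HT}$. By (4), Lemma 5 and $B^2\le\kappa$, the regret is at most

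$$C\kappa^7\sqrt{HT}.\tag{5}$$

Substituting $H=\lceil8N^2\ell\rceil$ completes the proof. ∎

### A.2 Proofs of Lemmas 1 and 2

Write $R=R_k$ and $n=n_k$.

**Proof of Lemma 1.** Each probe is a convex combination of $p_k$ and a point $c\pm h\odot\xi_m\in\mathcal P$. The bound $\|h\|\le R$ follows from (1).

The point $c$ is interior to the box because $S_k$ has nonempty interior. First-order optimality of $c$ gives, for $p\in S_k$,

$$\sum_i\Big[\frac{p_i-\underline p_i}{c_i-\underline p_i}+\frac{\overline p_i-p_i}{\overline p_i-c_i}\Big]\le2N.$$

Let $\delta_i=\min\{c_i-\underline p_i,\overline p_i-c_i\}$. Both fractions are nonnegative, so $|p_i-c_i|/\delta_i$ is at most $1$ plus the $i$th bracket. Therefore

$$\sum_i\frac{|p_i-c_i|}{h_i}\le\sum_i\frac{|p_i-c_i|}{\delta_i}+\frac{\sqrt N}{R}\|p-c\|_1\le3N+N.$$

The triangle inequality gives the claim. ∎

**Proof of Lemma 2.** Fix a coordinate $f=F_j$. For a uniform sign vector $\xi$, define

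$$Y(\xi)=\tfrac12\big[f(q+\theta h\odot\xi)-f(q-\theta h\odot\xi)\big],\qquad\beta=\mathbb E[\xi Y(\xi)],\qquad b_i=\frac{\beta_i}{\theta h_i}.$$

*Bias.* By symmetry, $\beta_i=\mathbb E[\xi_if(q+\theta h\odot\xi)]$, where $\xi_i$ here denotes a coordinate of $\xi$. Let $\xi^{(i)}$ be $\xi$ with that coordinate replaced by an independent uniform variable on $[-1,1]$. Integrating along coordinate $i$ gives

$$b_i=\mathbb E\,\partial_if(q+\theta h\odot\xi^{(i)}).$$

Since $\mathbb E\|\xi^{(i)}-\xi\|=1$, this differs from $\mathbb E\,\partial_if(q+\theta h\odot\xi)$ by at most $L\theta h_i$. Also $\|\mathbb E\nabla f(q+\theta h\odot\xi)-\nabla f(q)\|\le L\theta R$. Thus

$$\|b-\nabla f(q)\|\le2L\theta R.\tag{6}$$

Let $\rho(\xi)=Y(\xi)-\beta^\top\xi$. Then $\mathbb E[\xi\rho(\xi)]=0$. By Taylor's theorem and (6), $|\rho|\le\frac52L\theta^2R^2$.

*Sampling error.* Put

$$\widehat Y_m=\tfrac12(\overline Z_m^+-\overline Z_m^-)_j,\qquad\Sigma=\frac1H\sum_m\xi_m\xi_m^\top,\qquad z=\frac1H\sum_m\xi_m(\widehat Y_m-\beta^\top\xi_m).$$

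Note that $\sqrt{2\ell/H}\le1/(2N)$. By Hoeffding's inequality, each of the following bounds in absolute value fails with probability at most $2e^{-\ell}$. For the last two, condition on the signs and use the $2Hn$ independent observations.

- An off-diagonal entry of $\Sigma$ is at most $1/(2N)$.
- A coordinate of $H^{-1}\sum_m\xi_m\rho(\xi_m)$ is at most $5L\theta^2R^2/(4N)$.
- A coordinate of $H^{-1}\sum_m\xi_m(\widehat Y_m-Y(\xi_m))$ is at most $B/(2N\sqrt{8n})$.
- The difference between $\overline Z_j$ and the average of $f$ over the probes is at most $B/(2N\sqrt{8n})$.

Over all $j$ there are at most $4(M+1)N^2$ such bounds, so all hold with probability at least $1-T^{-2}$.

On this event $\Sigma$ is invertible and $\|\Sigma^{-1}\|_{\infty\to\infty}\le2$. Write $\widehat J_j$ for row $j$ of $\widehat J$, viewed as a column. Formula (2) gives $\theta h\odot(\widehat J_j-b)=\Sigma^{-1}z$. For $p\in S_k$, Lemma 1 then yields

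$$|(\widehat J_j-b)^\top(p-q)|\le\frac{8N}{\theta}\cdot2\|z\|_\infty\le20L\theta R^2+\frac{\sqrt8\,B}{\theta\sqrt n}.$$

*Total error.* The three remaining contributions to $\widehat F_j(p)-f(p)$ are

$$|(b-\nabla f(q))^\top(p-q)|\le2L\theta R^2,\qquad|\overline Z_j-f(q)|\le\frac{L\theta^2R^2}2+\frac{B}{2\sqrt{8n}},$$

$$|f(p)-f(q)-\nabla f(q)^\top(p-q)|\le\tfrac L2\|p-q\|^2\le L\|p-p_k\|^2+L\theta^2R^2.$$

Adding all four gives

$$|\widehat F_j(p)-f(p)|\le L\|p-p_k\|^2+24L\theta R^2+\frac{4B}{\theta\sqrt n}.\tag{7}$$

By the choice of $\theta$ and $n_k$, each of the last two terms is at most $\varepsilon_k/(512\kappa)$. This proves (3). ∎

### A.3 Proofs of Lemmas 3–5

**Proof of Lemma 3.** Write $d=D(p)$ and $d^\star=D(p^\star)$. As a function of demand, $u$ is convex. So $Vu-F_0=u\Gamma$ is $\sigma_\phi$-strongly convex in demand. It is nonnegative and vanishes at $d^\star$, which gives

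$$\tfrac12\sigma_\phi\|d-d^\star\|^2\le u(p)\Gamma(p)\le B\Gamma(p).\tag{8}$$

The first claim follows from $\|p-p^\star\|\le\|d-d^\star\|/\sigma_D$.

For the second, let $\lambda=Bs$ and $p'=D^{-1}((1-\lambda)d+\lambda d^\star)$. Then $\|p'-p\|\le\lambda\|d-d^\star\|/\sigma_D$, and (8) gives the distance bound.

Put $\bar u=(1-\lambda)u(p)+\lambda u(p^\star)\le B$. Convexity gives $u(p')\le\bar u$, and concavity gives

$$F_0(p')\ge V\bar u-(1-\lambda)u(p)\Gamma(p).$$

Since $F_0\ge0$, we have $\Psi(p')\ge F_0(p')/\bar u$. Therefore

$$\Gamma(p')\le\Big(1-\frac{\lambda u(p^\star)}{\bar u}\Big)\Gamma(p)\le(1-s)\Gamma(p).\qquad∎$$

**Proof of Lemma 4.** Property $(I_0)$ holds because $\Gamma\le1$. By Lemma 3, any two points with gap at most $\eta$ satisfy

$$L\|p-p'\|^2\le8\kappa\eta.\tag{9}$$

Taking $\eta=36\kappa\varepsilon_k$ gives the diameter bound.

Now assume $(I_k)$ and (3). The monotonicity and Lipschitz properties of $\psi$ give

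$$\Psi-4w_k\le U_k\le\Psi\qquad\text{on }S_k.$$

Apply Lemma 3 at $p_k$ with $s=1/(16\kappa)\le1/B$. The resulting point has gap at most $\varepsilon_k$, so it lies in $S_k$. Hence

$$\Psi(p_{k+1})\ge U_k(p_{k+1})\ge V-\Big(1-s+8\kappa s^2+\frac1{64\kappa}\Big)\varepsilon_k=V-\varepsilon_{k+1}.$$

If $\Gamma(p)\le\varepsilon_{k+1}$, then $p\in S_k$, and (9) gives

$$U_k(p)\ge V-\Big(1+32\kappa+\frac1{64\kappa}\Big)\varepsilon_k\ge U_k(p_{k+1})-34\kappa\varepsilon_k.$$

So $p\in S_{k+1}$. Conversely, every $p\in S_{k+1}$ satisfies

$$\Gamma(p)\le V-U_k(p)\le\varepsilon_{k+1}+34\kappa\varepsilon_k\le36\kappa\varepsilon_{k+1}.\qquad∎$$

**Proof of Lemma 5.** Fix a policy, and let $\tau'\le T$ be the last period in which it posts a price. This is a stopping time. By convexity of $D(\mathcal P)$, there is $\bar p\in\mathcal P$ with

$$\mathbb E[\tau']\,D(\bar p)=\mathbb E\sum_{t\le\tau'}D(x_t).$$

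For $j\ge1$, linearity and optional stopping give $\mathbb E[\tau']F_j(\bar p)=\mathbb E\sum_{t\le\tau'}Z_{t,j}\le T+B$. Thus $\mathbb E[\tau']u(\bar p)\le T+B$. By Jensen's inequality, the expected revenue is at most

$$\mathbb E[\tau']F_0(\bar p)\le V\,\mathbb E[\tau']u(\bar p)\le TV+B.\qquad∎$$

### A.4 Proof of Theorem 2

Let $g$ be a standard Gaussian vector in $\mathbb R^N$. For a convex body $\mathcal K$ with $0$ in its interior, let $\|\cdot\|_{\mathcal K}$ be its gauge, and let $\omega(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}v^\top g$. We use two known results.

**Fact A** (the $MM^*$ estimate; Bizeul and Klartag, 2025, together with Milman, 2015). There are absolute constants $C,a$ such that every convex body in $\mathbb R^N$ has an invertible affine image $\mathcal K$, with $0$ in its interior, satisfying

$$\mathbb E\|g\|_{\mathcal K}\cdot\omega(\mathcal K)\le CN\log^a(2N).$$

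**Fact B** (Talagrand's comparison inequality; Vershynin, 2018, Section 8.6). Suppose $\mathbb Ee^{v^\top z}\le e^{s^2\|v\|^2/2}$ for all $v$. Then, with probability at least $1-2e^{-\ell}$,

$$\sup_{v\in\mathcal K}|v^\top z|\le Cs\Big(\omega(\mathcal K)+\sqrt\ell\,\sup_{v\in\mathcal K}\|v\|\Big).$$

**Probes.** Since $\mathbb E(v^\top g)_+=\|v\|/\sqrt{2\pi}$, we have $\sup_{\mathcal K}\|v\|\le\sqrt{2\pi}\,\omega(\mathcal K)$. Applied to the polar body, this shows that the gauge has Lipschitz constant at most $\sqrt{2\pi}\,\mathbb E\|g\|_{\mathcal K}$. Gaussian concentration then gives $\|g\|_{\mathcal K}\le C\sqrt\ell\,\mathbb E\|g\|_{\mathcal K}$ with probability at least $1-e^{-\ell}$.

Apply Fact A to $S_k$ and rescale. We obtain $c\in S_k$ and an invertible matrix $W$ such that $\mathcal K=W^{-1}(S_k-c)$ satisfies

$$\Pr(g\notin\mathcal K)\le e^{-\ell},\qquad\omega(\mathcal K)\le CN\sqrt\ell\log^a(2N).$$

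Redefine $H=\lceil C_1N^2\ell^2\log^{2a}(2N)\rceil$ for a large absolute constant $C_1$. Keep $T_k=2Hn_k$ and $q=(1-\theta)p_k+\theta c$.

In each period of the phase, draw a fresh Gaussian $g_t$. Post $q+\theta Wg_t$ if $g_t\in\mathcal K$, and post $q$ otherwise. All these prices lie in

$$S'=(1-\theta)p_k+\theta S_k\subseteq S_k.$$

In (2), use $\widehat J=T_k^{-1}\sum_tZ_tg_t^\top(\theta W)^{-1}$. We show that (7) still holds when $\operatorname{diam}S_k\le R=R_k$.

**Extension.** Fix $f=F_j$, and let $r(x)=f(x)-f(q)-\nabla f(q)^\top(x-q)$. On $S'$ this function is $L\theta R$-Lipschitz. Let $\Pi$ be the Euclidean projection onto $S'$. Define $\widetilde f$ by clipping

$$f(q)+\nabla f(q)^\top(x-q)+r(\Pi x)$$

to $[0,B]$. Then $\widetilde f$ is Lipschitz on $\mathbb R^N$ and equals $f$ on $S'$.

For the analysis, replace $Z_{t,j}$ by $\widetilde f(q+\theta Wg_t)$ whenever $g_t\notin\mathcal K$. This changes the phase's data with probability at most $T_ke^{-\ell}$.

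**Bias.** Let $b=\mathbb E\nabla\widetilde f(q+\theta Wg)$. Gaussian integration by parts gives $\mathbb E[g_tZ_{t,j}]=\theta W^\top b$.

Almost everywhere, $\nabla\widetilde f$ is either within $L\theta R$ of $\nabla f(q)$ or equal to zero, and the first case holds inside $S'$. For $p\in S_k$, Taylor's theorem gives $|\nabla f(q)^\top(p-q)|\le B+LR^2$. Hence

$$|(b-\nabla f(q))^\top(p-q)|\le L\theta R^2+e^{-\ell}(B+LR^2).$$

Pairing $g$ with $-g$ also gives $|\mathbb E\overline Z_j-f(q)|\le L\theta^2R^2/2+2Be^{-\ell}$.

**Sampling error.** Let $z=T_k^{-1}\sum_t(g_tZ_{t,j}-\theta W^\top b)$. The summands are independent and centered, and $|v^\top g_tZ_{t,j}|\le B|v^\top g_t|$. So Fact B applies with $s=CB/\sqrt{T_k}$.

Since $W^{-1}(p-q)\in\mathcal K-\mathcal K$, for large enough $C_1$ we get

$$|(\widehat J_j-b)^\top(p-q)|\le\frac2\theta\sup_{v\in\mathcal K}|v^\top z|\le\frac{B}{\theta\sqrt{n_k}}\qquad\text{for all }p\in S_k.$$

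Hoeffding's inequality gives $|\overline Z_j-\mathbb E\overline Z_j|\le B/\sqrt{n_k}$. Each of these two bounds fails with probability at most $2e^{-\ell}$.

**Conclusion.** An executed phase has $n_k\le T$, so

$$e^{-\ell}(3B+LR^2)\le\frac{291\kappa^2B}{T}\le\frac{B}{\theta\sqrt{n_k}}.$$

Adding these errors to the Taylor remainder in Appendix A.2 proves (7), and hence (3). The total failure probability over all phases and coordinates is at most $5(M+1)Te^{-\ell}\le1/T$.

Lemmas 3–5 do not use the shape of $\mathcal P$. All probes now lie in $S_k$, so Appendix A.1 applies with $\bar x_t=x_t$. Bound (5) with the new $H$ proves the theorem. ∎

### A.5 Proof of Theorem 3

Write $\langle x,x'\rangle=x^\top x'/N$ and $|x|^2=\langle x,x\rangle$. Parametrize prices as $p=2\cdot\mathbf 1+\delta$ with $\delta\in[-1,1]^N$. Let

$$\Delta^2=\frac{\min\{1,N/\sqrt T\}}{28^2}.$$

For $v\in\{\pm1\}^N$, one customer per period buys product $i$ with probability

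$$D_i^v(p)=\frac{2-\delta_i+\Delta\langle v,\delta\rangle}{8N},$$

and otherwise buys nothing. Each purchase probability is at least $(1-\Delta)/(8N)$, and the no-purchase probability is at least $1/2$.

Every sale uses one unit of a single resource with stock $T$, so every order is filled. We take $B=1$ and $B_r=3$.

**Assumptions.** The Jacobian of $D^v$ has singular values between $(1-\Delta)/(8N)$ and $(1+\Delta)/(8N)$. Direct expansion gives

$$24F_0=4+\Delta^2-|\delta-\Delta v|^2+\Delta\langle\mathbf 1,\delta\rangle\langle v,\delta\rangle.\tag{10}$$

The eigenvalues of $-\nabla^2F_0$ therefore lie between $(1-\Delta)/(12N)$ and $(1+\Delta)/(12N)$. Both assumptions hold with constants independent of $v$, and

$$\kappa\le\Big(\frac{1+\Delta}{1-\Delta}\Big)^3\le2.$$

**Regret.** The last term of (10) is at most $\Delta|\delta|^2$ in absolute value, and $|\delta|^2\le2|\delta-\Delta v|^2+2\Delta^2$.

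Draw $v$ uniformly, let $\delta_t=x_t-2\cdot\mathbf 1$, and put $\mathcal R=\mathbb E\sum_t|\delta_t-\Delta v|^2$. Comparing with the fixed price $2\cdot\mathbf 1+\Delta v$ shows that the average regret is at least

$$\frac{(1-2\Delta)\mathcal R-3T\Delta^3}{24}.\tag{11}$$

**Information.** We claim that $\mathcal R\ge T\Delta^2/4$. We may suppose that $\mathcal R\le T\Delta^2$, so that $\mathbb E\sum_t|\delta_t|^2\le4T\Delta^2$.

Flipping $v_i$ changes each purchase probability by $\Delta|\delta_i|/(4N^2)$ and the no-purchase probability by $\Delta|\delta_i|/(4N)$. The KL divergence for one period is at most the $\chi^2$ divergence, which is at most

$$\frac{\Delta^2\delta_i^2}{N^2}\Big(\frac1{2(1-\Delta)}+\frac18\Big)\le\frac{\Delta^2\delta_i^2}{N^2}.$$

By the chain rule, the KL divergence between the two laws of the full history, averaged over $v$ and $i$, is at most $4T\Delta^4/N^2\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

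Hence, for each $t$, the event $\delta_{t,i}v_i\le0$ has probability at least $1/4$ on average over $i$. On that event, $(\delta_{t,i}-\Delta v_i)^2\ge\Delta^2$. This proves the claim.

Since $\Delta\le1/28$, expression (11) is at least $T\Delta^2/192$. Some $v$ therefore has regret at least $\min\{T,N\sqrt T\}/(192\cdot28^2)$. ∎

## References

- J. Abernethy, E. Hazan and A. Rakhlin (2008). Competing in the dark: an efficient algorithm for bandit linear optimization. *COLT*.
- O. Besbes and A. Zeevi (2012). Blind network revenue management. *Operations Research*.
- P. Bizeul and B. Klartag (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint.
- D. Drusvyatskiy and A. Lewis (2018). Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research*.
- I. Fatkhullin, N. He and Y. Hu (2023). Stochastic optimization under hidden convexity. arXiv preprint.
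- G. Gallego and G. van Ryzin (1997). A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research*.
- E. Hazan and K. Levy (2014). Bandit convex optimization: towards tight bounds. *NeurIPS*.
- S. Ito (2020). An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. *AISTATS*.
- Z. Izzo, L. Ying and J. Zou (2021). How to learn when data reacts to your model: performative gradient descent. *ICML*.
- S. Miao and Y. Wang (2021). Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. Preprint.
- S. Miao and Y. Wang (2024). Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.
- E. Milman (2015). On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *IMRN*.
- O. Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
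- J. Spall (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Z. Wang, S. Deng and Y. Ye (2014). Close the gaps: a learning-while-doing algorithm for single-product revenue management problems. *Operations Research*.
- X. Zheng, T. Xie, X. Tan, X. Zhang and A. Yener (2024). ProFL: performative robust optimal federated learning. arXiv:2410.18075.
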